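# Stochastic Stein Discrepancies without Minibatch Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic Stein discrepancy (SSD) assesses a sample by evaluating a small random part of a Stein operator at each point. SSDs are known to detect non-convergence for the Langevin operator and particular Stein sets, provided that every minibatch score is dissipative and grows at most linearly. We remove these restrictions. For any decomposable operator and any Stein set, if each point carries its own minibatch, the limit superior of the SSD is almost surely at least that of the exact discrepancy. We also give a finite-sample certificate, computed from the minibatches alone, that needs no moment or boundedness assumption. It is optimal up to constants when the batch size divides the number of terms. For kernel discrepancies, a version holds at all times simultaneously, even if the same minibatches drive the sampler.

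## 1 Introduction

Samplers such as stochastic gradient Langevin dynamics (SGLD) [20] gain speed by reading only a few datapoints per step. Their output is biased and so needs to be checked. Stein discrepancies (SDs) [3, 5, 6, 7, 14] provide such a check without integrating under the target $P$. Well-chosen SDs *control convergence*: they vanish along a sequence of samples only if the samples converge to $P$. An exact SD, however, reads all $L$ datapoints at each of the $n$ sample points.

Gorham, Raj, and Mackey [8] introduced stochastic Stein discrepancies (SSDs), which read an independent minibatch of size $m$ at each point. Their main theorem [8, Thm. 6] shows that SSDs detect non-convergence with probability 1. It covers the Langevin operator with classical, graph, inverse multiquadric, and log inverse Stein sets. It requires a Lipschitz score, and it requires *each of the $\binom Lm$ minibatch scores* to be distantly dissipative and of linear growth. The recent monograph of Liu, Mackey, and Oates [15, Thm. 4.19] still imposes dissipativity and growth conditions on the subsampled operator. These conditions fail even for linear regression with a flat prior when $m$ is less than the dimension. The guarantee is also asymptotic, and it does not let the diagnostic reuse the sampler's minibatches.

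We show that convergence control survives subsampling with no such conditions. Whatever the operator, decomposition, and Stein set, the SSD controls every mode of convergence that the exact SD controls (Theorem 2). We then give a finite-sample form of this statement. With probability $1-\delta$, after discarding $O(\frac Lm\log\frac 2\delta)$ points, the exact SD is at most the SSD plus an observable correction (Theorem 4; this count is for $m\mid L$). For kernel SSDs, the correction comes from the diagonal of the Gram matrix, and the bound extends to adaptive samplers and optional stopping (Theorem 6). In the Langevin setting, Theorem 3 contains [8, Thm. 6], drops minibatch dissipativity, and allows adaptive samples and arbitrary dependence across sample sizes.

Section 2 recalls exact SDs, and Section 3 describes SSDs and our sampling designs. Section 4 states the guarantees, Section 5 gives examples and lower bounds, and Section 6 discusses limitations. The appendices contain the proofs.

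**Notation.** We write $[L]=\{1,\dots,L\}$, $|\cdot|$ for the Euclidean norm, and $\mu(h)=\int h\,d\mu$. On a separable metric space $\mathcal X$, weak convergence $\Rightarrow$ is metrized by $d_{BL}(\mu,\nu)=\sup\{|\mu(h)-\nu(h)|:\|h\|_\infty+\mathrm{Lip}(h)\le1\}$. A *minibatch* is a subset of $[L]$ of size $m$. Throughout,
$$K=L/\gcd(L,m).$$
Thus $K=L/m$ when $m\mid L$, which one can arrange by appending fewer than $m$ zero terms to the operator.

## 2 Stein Discrepancies and Convergence Control

Let an operator $\mathcal T$ map each element of a Stein set $\mathcal G$ to a real function on $\mathcal X$ with mean zero under $P$. The SD of an empirical measure $Q$ is
$$S(Q)=\sup_{g\in\mathcal G}|Q(\mathcal Tg)|.$$
Its strength is summarized by the nondecreasing modulus
$$\omega(t)=\sup\{d_{BL}(Q,P): Q\text{ empirical},\ S(Q)\le t\},\qquad \sup\emptyset=0 .$$
The SD controls weak convergence precisely when $\omega(0+)=0$. Conditions for this appear in [1, 2, 7], and conditions for Wasserstein control in [5, 6, 12].

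We assume that $\mathcal T=\sum_{l=1}^L\mathcal T_l$ and put $\mathcal T_\sigma=\sum_{l\in\sigma}\mathcal T_l$. The leading example is the Langevin operator of a density $p\propto\prod_lp_l$ on $\mathbb R^d$ with positive differentiable factors. In that case
$$\mathcal Tg=\langle\nabla\log p,g\rangle+\operatorname{div}g,\qquad \tfrac Lm\mathcal T_\sigma g=\langle s_\sigma,g\rangle+\operatorname{div}g,\qquad s_\sigma=\tfrac Lm\sum_{l\in\sigma}\nabla\log p_l .$$

Three kinds of Stein set are commonly paired with it.

* The *classical* set [6] consists of the $g:\mathbb R^d\to\mathbb R^d$ for which $g$, $\nabla g$, and $\mathrm{Lip}(\nabla g)$ are bounded by 1.
* The *graph* sets [6] are relaxations that contain the classical set.
* The *kernel* set [7] is $\{g:\sum_j\|g_j\|_{\mathcal H}^2\le1\}$, where $\mathcal H$ is the reproducing kernel Hilbert space (RKHS) of a kernel $\Phi(\Gamma(x-y))$ with $\Gamma\succ0$. The inverse multiquadric (IMQ) choice is $\Phi(x)=(1+|x|^2)^\beta$. The log inverse choice [2] is $\Phi(x)=(\alpha+\log(1+|x|^2))^\beta$. Here $\beta<0<\alpha$.

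Using other vector norms in these definitions changes the discrepancies by bounded factors.

## 3 Subsampled Stein Discrepancies

It is convenient to view each summand of a discrepancy as a vector in the space of bounded functions on $\mathcal G$, with norm $\|\zeta\|=\sup_{g\in\mathcal G}|\zeta(g)|$. Define
$$\xi(x):g\mapsto(\mathcal Tg)(x),\qquad \xi_\sigma(x):g\mapsto\tfrac Lm(\mathcal T_\sigma g)(x),\qquad \rho(x)=\max_\sigma\|\xi_\sigma(x)\| .$$
Our standing convention is that one-point discrepancies are finite, that is, $\rho(x)<\infty$ for each $x$. This is automatic for the Langevin operator with the classical or kernel sets above. Since $\xi(x)$ is the average of the $\xi_\sigma(x)$, we have $\|\xi(x)\|\le\rho(x)$.

For each $n$ we observe a *row* of points and minibatches $(x_{ni},\sigma_{ni})_{i\in[n]}$, and we drop the subscript $n$ when it is fixed. With $Q_n=\frac1n\sum_i\delta_{x_i}$, the exact SD and the SSD of [8] are
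$$S_n=\Big\|\frac1n\sum_{i=1}^n\xi(x_i)\Big\|,\qquad \hat S_n=\Big\|\frac1n\sum_{i=1}^n\xi_{\sigma_i}(x_i)\Big\| .$$

### 3.1 Sampling designs

Almost sure statements depend on how the rows are related. We consider three designs, in increasing order of generality.

* **(D1) Each point has its own minibatch.** There are deterministic points $(z_j)_{j\ge1}$, independent uniform minibatches $(\tau_j)_{j\ge1}$, and deterministic index sets $J_n$ of size $n$. Row $n$ is $(z_j,\tau_j)_{j\in J_n}$.
* **(D2) Arbitrary dependence between rows.** The points are deterministic, and the minibatches within each row are independent and uniform.
* **(D3) Adaptive points.** Each row has a filtration $(\mathcal F_i)$ such that $x_i$ is $\mathcal F_{i-1}$-measurable, while $\sigma_i$ is $\mathcal F_i$-measurable, uniform, and independent of $\mathcal F_{i-1}$.

In (D1), the choice $J_n=[n]$ gives a growing sample. Disjoint sets $J_n$ give an arbitrary triangular array with fresh minibatches for each $n$. Other choices cover burn-in and thinning. Random points that are independent of the minibatches are handled by conditioning.

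Design (D3) includes SGLD when the minibatch that moves $x_i$ is reused in the SSD. In this design we take $x\mapsto\xi_\sigma(x)$ to be strongly measurable, as it is for the Langevin operator with classical or kernel sets.

### 3.2 Diagonal terms and trimmed discrepancies

Our finite-sample bounds involve the *diagonal term* and the *trimmed SD*,
$$D_n=\frac1n\Big(\sum_{i=1}^n\|\xi_{\sigma_i}(x_i)\|^2\Big)^{1/2},\qquad S_n^{(k)}=\min_{I\subseteq[n],\,|I|\le k}\Big\|\frac1n\sum_{i\notin I}\xi(x_i)\Big\| .$$
Computing $D_n$ requires no data beyond the minibatches used for $\hat S_n$.

Call the discrepancy *Hilbertian* if $\mathcal G$ is the unit ball of a separable real Hilbert space on which every $\xi_\sigma(x)$ is linear. Kernel sets are Hilbertian. For them, $n^2\hat S_n^2$ is the sum of the entries of a Gram matrix that is available in closed form [8, Prop. 1], and $n^2D_n^2$ is its trace.

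**Related work.** Accounts of SSDs following [8] appear in [4, Sec. 6.2.5] and [15, Sec. 4.6]. Hodgkinson et al. [9] use subsampled kernel discrepancies to reweight ergodic Markov chains. Barp et al. [1] and Kanagawa et al. [12] extend convergence control for *exact* kernel discrepancies. Our proof of Theorem 3 uses the idea from [1] that bounded Stein functions can enforce tightness, and the idea from [8] of applying concentration to bounded Stein functions.

The averaging behind Proposition 1 comes from Katona's cycle method [13] and the study of nonnegative subset sums [17]. Discarding a number of extreme points proportional to $\log(1/\delta)$ is familiar from robust mean estimation [16]. Theorem 6 uses the martingale technique of [11, 19] and a union bound over scales, as in [10]. Empirical Bernstein inequalities such as [18] also have observable widths, but they assume a known bound on the summands.

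## 4 Convergence Guarantees

### 4.1 Detecting non-convergence with arbitrary decompositions

The argument of [8] keeps the SSD large for *every* choice of minibatches when mass escapes to infinity, and this is why it constrains every minibatch. We start from a weaker property that always holds.

**Proposition 1 (SSDs dominate SDs with fixed probability).** *Under (D2), $\mathbb P(\hat S_n\ge S_n)\ge1/K$ for every $n$.*

Because this bound does not depend on $n$, a zero–one law turns it into our first main result. Both are proved in App. A.

**Theorem 2 (SSDs inherit convergence control).** *Under (D1), for every decomposable operator, every Stein set, and every deterministic sequence $0\le a_n=o(n)$,*
$$\limsup_{n\to\infty}a_n\hat S_n\ \ge\ \limsup_{n\to\infty}a_nS_n\qquad\text{with probability }1 .$$
*If the sets $J_n$ are disjoint, this holds for every deterministic sequence $a_n\ge 0$.*

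Take $a_n=1$. If $S_n\to0$ implies that $Q_n$ converges to $P$ in some sense, then failure of that convergence implies $\hat S_n\not\to0$ almost surely. Hence the weak convergence guarantees of [1], the diffusion operator guarantees of [5], and the moment guarantees of [12] all pass to SSDs, for every decomposition and even for $m=1$. Rates pass as well: for $\gamma<1$, if $\hat S_n=O(n^{-\gamma})$ with positive probability, then $S_n=O(n^{-\gamma})$.

The next result, proved in App. B, specializes to the Langevin operator and also treats the most general design.

**Theorem 3 (Langevin SSDs detect non-convergence without minibatch dissipativity).** *Let $p\in C^1(\mathbb R^d)$ be positive. Suppose that, for some $\kappa>0$ and $q,r,A\ge0$ and all $x$,*
$$\langle\nabla\log p(x),x\rangle\le-\kappa|x|^{1+q}+r,\qquad|\nabla\log p(x)|\le A(1+|x|)^q. \tag{1}$$
*Let $\mathcal G$ be the classical set, a log inverse kernel set with $q>0$, or an IMQ kernel set with $-q<\beta<0$.*

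*(a) Under (D1), for every decomposition, $Q_n\not\Rightarrow P$ implies $\hat S_n\not\to0$ with probability 1.*

*(b) Suppose also that $|s_\sigma(x)|\le A(1+|x|)^q$ for all $\sigma$ and $x$. Then for each $\epsilon>0$ there are $c,C>0$ such that, under (D3),*
$$\mathbb P\big(d_{BL}(Q_n,P)\ge\epsilon\ \text{ and }\ \hat S_n\le c\big)\le Ce^{-cn}\qquad\text{for all }n .$$
*Consequently, with probability 1, $Q_n\Rightarrow P$ along every subsequence on which $\hat S_n\to0$.*

*Both parts remain true if $\mathcal G$ is replaced by sets $\mathcal G_n\supseteq\mathcal G$, such as graph sets.*

In addition to linear growth, [8, Thm. 6] assumes that
$$\langle s_\sigma(x)-s_\sigma(y),x-y\rangle\le-\kappa|x-y|^2+r\qquad\text{for all }x,y,\sigma. \tag{2}$$
Averaging (2) over $\sigma$ and setting $y=0$ gives (1) with $q=1$ and adjusted constants. That theorem therefore follows from part (b) with $q=1$.

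### 4.2 Certifying sample quality at a finite sample size

A small value of $\hat S_n$ cannot imply a small value of $S_n$ with high confidence, since one point may have an enormous base term that its minibatch missed. Our second main result, proved in App. C, shows that it is enough to discard a number of points that does not depend on $n$.

**Theorem 4 (SSDs certify trimmed SDs).** *Fix $n$ and $\delta\in(0,1)$, and let $k=\lceil2K\log(2/\delta)\rceil$. Under (D2), for every decomposable operator and every Stein set, with probability at least $1-\delta$,*
$$S_n^{(k)}\le\hat S_n+(1+\sqrt2)\sqrt k\,D_n .$$

The right-hand side is observable. It involves no variance bound, dimension, or complexity measure of $\mathcal G$. Discarding $k$ points barely moves $Q_n$, so any quantitative guarantee for the exact SD gives one for the SSD.

**Corollary 5 (SSDs certify weak approximation).** *In the setting of Theorem 4, if $n\ge2k$, then with probability at least $1-\delta$,*
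$$d_{BL}(Q_n,P)\le\frac{2k}n+\omega\big(2\hat S_n+5\sqrt k\,D_n\big). \tag{3}$$
*If $\omega(0+)=0$, then under (D2), $Q_n\not\Rightarrow P$ implies $\hat S_n+D_n\not\to0$ with probability 1.*

In practice one would like to reuse the gradients that the sampler has already computed, and to stop once the diagnostic is small. App. D shows that this costs only an iterated logarithm.

**Theorem 6 (Anytime certificates for adaptive samplers).** *Suppose that the discrepancy is Hilbertian and that the rows are the initial segments of one sequence $(x_i,\sigma_i)_{i\ge1}$ satisfying (D3) with a common filtration. For $\delta\in(0,1)$, let*
$$j_n=\lceil\log_2\max(1,n^2D_n^2)\rceil,\qquad k_n=4K\log\big(3(j_n+2)^2/\delta\big).$$
*With probability at least $1-\delta$, simultaneously for all $n\ge1$,*
$$S_n^{(k_n)}\le\hat S_n+6\sqrt{k_n}\,\max(D_n,1/n).$$
*If $\omega(0+)=0$, then, with probability 1, $Q_n\Rightarrow P$ along every subsequence on which $\hat S_n+D_n\sqrt{\log\log n}\to0$.*

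### 4.3 Detecting convergence

The certificates are informative only if they vanish on good samples. For every Stein set and every $b>0$, the triangle inequality in $\ell^2$ gives the deterministic bounds
$$D_n\le\sqrt{Q_n(\rho^2)/n}\qquad\text{and}\qquad D_n\le b/\sqrt n+Q_n(\rho\,\mathbb 1\{\rho>b\}). \tag{4}$$
Thus $D_n\to0$ whenever $\rho$ is uniformly integrable under $(Q_n)$. The hypotheses of the convergence detection theorem [8, Thm. 2] imply this uniform integrability, so that theorem remains true with $\hat S_n+D_n$ in place of $\hat S_n$. In the Hilbertian case, App. E gives an exact criterion and dispenses with continuity of the base operators.

**Theorem 7 (When Hilbertian SSDs vanish).** *Suppose that the discrepancy is Hilbertian.*

*(a) Under (D2), $\hat S_n\to0$ in probability if and only if $S_n\to0$ and*
$$V_n:=\frac1{n^2}\sum_{i=1}^n\mathbb E\|\xi_{\sigma_{ni}}(x_{ni})-\xi(x_{ni})\|^2\to0 .$$

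*(b) Under (D3), almost surely on the event that $\rho$ is uniformly integrable under $(Q_n)$, we have $\hat S_n-S_n\to0$ and $D_n\to0$.*

## 5 Examples and Lower Bounds

### 5.1 Posteriors with non-dissipative minibatches

**Linear regression.** Let $p_l(x)=\exp(-(y_l-\langle v_l,x\rangle)^2/2)$, with covariates $v_l$ that span $\mathbb R^d$. If $m<d$, each $s_\sigma$ is constant along a direction orthogonal to $\{v_l:l\in\sigma\}$. Condition (2) then fails for every minibatch. Theorem 3(b) applies with $q=1$ for every $m$.

**Logistic regression.** With a flat prior, all minibatch scores are bounded, so (2) fails. If the posterior is proper, it is an integrable log-concave density, and hence $\log p(x)-\log p(0)\le r-\kappa|x|$ for some $\kappa>0$ and $r\ge0$. Concavity gives $\langle\nabla\log p(x),x\rangle\le\log p(x)-\log p(0)$. Theorem 3(b) therefore applies with $q=0$ to the classical and graph sets.

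### 5.2 Sharpness

The following two results are proved in App. F. The first shows that the trimming level and the correction in Theorem 4 both have the best possible order.

**Proposition 8 (The certificate is optimal).** *Let $m\mid L$ and $K\ge2$. Suppose that $j=\lfloor(K-1)\log(1/\delta)\rfloor\ge1$ and $n\ge2j$. Let $k\le n/4$, $C_1$, and $C_2$ be nonnegative constants such that*
$$\mathbb P\big(S_n^{(k)}\le C_1\hat S_n+C_2D_n\big)\ge1-\delta$$
*for every Stein set, every deterministic sample, and every smooth decomposition of the Langevin operator of $N(0,1)$. Then $k\ge j$ and $C_2\ge\sqrt{j/8}$.*

The second concerns designs that reuse one minibatch at a point that moves with $n$. It shows that Theorem 2 does not extend to (D2), and that $D_n$ cannot be removed from Corollary 5. It also shows that, for a Gaussian target, the growth condition in Theorem 3(b) cannot be relaxed by any factor tending to infinity.

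**Proposition 9 (Superlinear noise defeats shared minibatches).** *Let $m<L$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is a smooth decomposition of $P=N(0,1)$ with $|s_\sigma(x)+x|\le(1+|x|)\psi(|x|)$, and a design satisfying (D2), such that*
$$Q_n\not\Rightarrow P\qquad\text{but}\qquad\mathbb P(\hat S_n\to0)\ge1-m/L$$
*for the classical, IMQ, and log inverse Stein sets.*

## 6 Discussion and Future Work

When each point has its own minibatch, convergence control needs to be checked only for the exact discrepancy. Reporting $D_n$ together with $\hat S_n$ then gives a confidence statement at no further cost in likelihood evaluations.

Several questions remain. Our lower bound matches Theorem 4 only when $m\mid L$, and we have not determined the best dependence on $m$ for other batch sizes without padding. The constants in Theorem 3(b) come from a compactness argument and are not explicit. The bound (3) is only as strong as the modulus $\omega$ of the exact SD. Finally, our designs exclude procedures that choose a point or its weight after seeing that point's own minibatch.

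## A Proofs of Proposition 1 and Theorem 2: SSDs inherit convergence control

For $j\in[K]$, let $W_j=\{(j-1)m+1,\dots,jm\}$, reduced modulo $L$ to a subset of $[L]$. Since $L$ divides $Km$, each element of $[L]$ lies in exactly $Km/L$ of these blocks. Hence, for every permutation $\pi$ of $[L]$ and every $x$,
$$\frac1K\sum_{j=1}^K\xi_{\pi(W_j)}(x)=\xi(x). \tag{5}$$

**Proof of Proposition 1.** Let $\pi_1,\dots,\pi_n$ be independent uniform permutations, and put $\zeta_j=\frac1n\sum_i\xi_{\pi_i(W_j)}(x_i)$. For each fixed $j$, the sets $\pi_i(W_j)$ are independent uniform minibatches, so $\|\zeta_j\|$ has the law of $\hat S_n$. By (5),
$$S_n=\Big\|\frac1K\sum_j\zeta_j\Big\|\le\max_j\|\zeta_j\|$$
surely. A union bound gives $1\le K\,\mathbb P(\hat S_n\ge S_n)$. ∎

**Proof of Theorem 2.** Let $\Lambda=\limsup_na_n\hat S_n\in[0,\infty]$. Changing $\tau_1,\dots,\tau_N$ changes $a_n\hat S_n$ by at most
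$$\frac{2a_n}n\sum_{j\in J_n\cap[N]}\rho(z_j).$$
This tends to zero if $a_n=o(n)$, and it is eventually zero if the $J_n$ are disjoint. So $\Lambda$ is a function of $(\tau_j)_{j>N}$ for every $N$. By Kolmogorov's zero–one law, $\Lambda$ is almost surely constant.

Choose a deterministic subsequence $(n_t)$ along which $a_nS_n$ tends to its limit superior. By Proposition 1 and the reverse Fatou lemma, the event that $\hat S_{n_t}\ge S_{n_t}$ for infinitely many $t$ has probability at least $1/K$. On this event, $\Lambda\ge\limsup_na_nS_n$. Since $\Lambda$ is almost surely constant, the inequality holds with probability 1. ∎

## B Proof of Theorem 3: Langevin SSDs detect non-convergence

For the classical set, take $\Gamma=I$. Let $\varphi(x)=e^{-|\Gamma x|^2}$ and $\ell_R(x)=(R^2+|\Gamma x|^2)^{1/2}$. Let $\mathcal C$ be the countable family of vector fields
$$f_{z,j}(x)=\varphi(x-z)\mathbf e_j\quad(z\in\mathbb Q^d,\ j\in[d]),\qquad f_R(x)=-x\,\ell_R(x)^{-1-q}\quad(R=1,2,\dots).$$
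Each $f\in\mathcal C$ has bounded divergence and satisfies $|f(x)|=O((1+|x|)^{-q})$. By (1), $\mathcal Tf$ is bounded and continuous.

**Lemma 10 (A bounded convergence-determining family).** *Under (1) and the conditions on $\mathcal G$ in Theorem 3:*

*(i) every $f\in\mathcal C$ has a positive multiple in $\mathcal G$;*

*(ii) if probability measures $\mu_n$ satisfy $\mu_n(\mathcal Tf)\to0$ for all $f\in\mathcal C$, then $\mu_n\Rightarrow P$.*

We prove the lemma in App. B.1. It shows that $S_n\to0$ implies $Q_n\Rightarrow P$, so part (a) follows from Theorem 2.

Under the hypothesis of part (b), each $\mathcal T_\sigma f$ is bounded as well. Enumerate $\mathcal C$ and rescale its members to obtain $g_1,g_2,\ldots\in\mathcal G$ with $|\xi_\sigma(x)(g_j)|\le1$ for all $\sigma,x,j$. Given $\epsilon>0$, there is an $N$ such that, for every probability measure $\mu$,
$$\max_{j\le N}|\mu(\mathcal Tg_j)|\le2/N\quad\Longrightarrow\quad d_{BL}(\mu,P)<\epsilon .$$
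Otherwise, counterexamples for $N=1,2,\dots$ would contradict Lemma 10(ii).

Therefore, if $d_{BL}(Q_n,P)\ge\epsilon$ and $\hat S_n\le1/N$, then for some $j\le N$,
$$\Big|\sum_{i=1}^n\big(\xi_{\sigma_i}(x_i)-\xi(x_i)\big)(g_j)\Big|>n/N .$$
Under (D3), the summands are martingale differences bounded by 2. The Azuma–Hoeffding inequality and a union bound show that this event has probability at most $2Ne^{-n/(8N^2)}$. We may take $c=1/(8N^2)$ and $C=2N$.

Now apply the Borel–Cantelli lemma for each rational $\epsilon>0$. Almost surely, for every such $\epsilon$ and all large $n$, $\hat S_n\le c(\epsilon)$ implies $d_{BL}(Q_n,P)<\epsilon$. This gives the statement about subsequences. The last claim of the theorem holds because enlarging the Stein set can only increase $\hat S_n$. ∎

### B.1 Proof of Lemma 10

**Membership.** Each $f\in\mathcal C$ has bounded derivatives of orders 0, 1, and 2. This proves (i) for the classical set.

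For the kernel sets we use two integral representations, valid for $s\ge0$ and $\theta>0$:
$$(1+s)^{-\theta}=c_\theta\int_0^\infty e^{-ts}\,t^{\theta-1}e^{-t}\,dt,\qquad(\alpha+\log(1+s))^\beta=c_{-\beta}\int_0^\infty(1+s)^{-\theta}\,\theta^{-\beta-1}e^{-\alpha\theta}\,d\theta .$$
Here $c_\theta$ is the reciprocal of the gamma function at $\theta$. Both kernels therefore have the form $\int_0^\infty e^{-t|\Gamma(x-y)|^2}\nu(t)\,dt$, with
$$\nu(t)\ge c\,e^{-t}\min(t^{\theta_1-1},t^{\theta_2-1})\qquad\text{for some }c>0\text{ and }0<\theta_1\le\theta_2<q. \tag{6}$$
For the IMQ kernel, take $\theta_1=\theta_2=-\beta$. For the log inverse kernel, restrict the second integral to $\theta\in[q/4,q/2]$.

Let $\mathcal H_t$ be the RKHS of $e^{-t|\Gamma(x-y)|^2}$. Recall that $h$ lies in the RKHS of a kernel $\mathsf k$, with norm at most $M$, if and only if
$$\Big|\sum_ia_ih(y_i)\Big|^2\le M^2\sum_{i,i'}a_ia_{i'}\mathsf k(y_i,y_{i'})$$
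for all finite families $(a_i,y_i)$. Suppose that $h=\int w(t)h_t\,dt$ pointwise, with $\|h_t\|_{\mathcal H_t}\le M(t)$. This criterion and the Cauchy–Schwarz inequality give
$$\|h\|_{\mathcal H}^2\le\int_0^\infty\frac{w(t)^2M(t)^2}{\nu(t)}\,dt. \tag{7}$$

The Fourier formula for the norm shows that $\|\varphi\|_{\mathcal H_t}^2$ is a constant times $t^{d/2}\int e^{-|y|^2/2+|y|^2/(4t)}dy$. This is bounded for $t\in[1,2]$. Taking $h_t=\varphi$ and $w=\mathbb 1_{[1,2]}$ in (7) gives $\varphi\in\mathcal H$. Its translates lie in $\mathcal H$ because the kernel is translation invariant.

The $j$th coordinate of $f_R$ is a constant times $\int w(t)h_t\,dt$, where
$$w(t)=t^{(q-1)/2}e^{-tR^2},\qquad h_t(x)=x_je^{-t|\Gamma x|^2}.$$
In the coordinates $y=\Gamma x$, differentiating the Gaussian kernel at the origin shows that $y_ie^{-t|y|^2}$ has squared norm $1/(2t)$. Hence $\|h_t\|_{\mathcal H_t}^2\le C_\Gamma/t$. By (6), the integral in (7) is at most a constant times
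$$\int_0^\infty e^{-(2R^2-1)t}\big(t^{q-\theta_1-1}+t^{q-\theta_2-1}\big)\,dt<\infty .$$
This proves (i).

**Tightness.** We have
$$\operatorname{div}f_R=-d\,\ell_R^{-1-q}+(1+q)|\Gamma x|^2\ell_R^{-3-q}\ge-d\,\ell_R^{-1-q}.$$
Put $\kappa'=\kappa(1+\|\Gamma\|_{\rm op}^2)^{-(1+q)/2}$. By (1),
$$(\mathcal Tf_R)(x)\ge\frac{\kappa|x|^{1+q}-r-d}{\ell_R(x)^{1+q}}\ge\kappa'\,\mathbb 1\{|x|\ge R\}-\frac{r+d}{R^{1+q}} .$$
Thus $\limsup_n\mu_n(|x|\ge R)\le(r+d)/(\kappa'R^{1+q})$ for every integer $R\ge1$, and $(\mu_n)$ is tight.

**Identifying the limit.** Let $\mu$ be a subsequential weak limit. Then $\mu(\mathcal Tf_{z,j})=0$ for rational $z$, and hence for all $z$ by dominated convergence. This says that the tempered distribution $\Theta_j=(\partial_j\log p)\mu-\partial_j\mu$ satisfies $\Theta_j*\varphi=0$.

The Fourier transform of $\varphi$ is smooth and nowhere zero. The Fourier transform of $\Theta_j$ therefore vanishes on $C_c^\infty$, so $\Theta_j=0$. That is, $\int p^{-1}\partial_j(ph)\,d\mu=0$ for all $h\in C_c^\infty$. By mollification, this holds for all $h\in C_c^1$.

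Taking $h=\chi/p$ with $\chi\in C_c^\infty$ shows that the Radon measure $p^{-1}\mu$ has zero distributional gradient. It is therefore a multiple of Lebesgue measure, and $\mu=P$. ∎

## C Proof of Theorem 4: SSDs certify trimmed SDs

We use two standard maximal inequalities, whose proofs are included for completeness. Both rest on Ville's inequality: a nonnegative supermartingale started at 1 ever reaches a level $a>0$ with probability at most $1/a$.

**Lemma 11 (Maximal inequalities).** *Fix a filtration $(\mathcal A_i)$ and $u,v>0$.*

*(i) Let $Z_i\in\{0,1\}$ be adapted with $\mathbb P(Z_i=1\mid\mathcal A_{i-1})=1/K$, and let $y_i\in[0,1]$ be predictable. With probability at least $1-e^{-u}$,*
$$\sum_{i\le n}y_i\le2K\Big(u+\sum_{i\le n}y_iZ_i\Big)\qquad\text{for all }n .$$

*(ii) Let $(M_i)$ be a Hilbert space valued martingale with $M_0=0$ and $\|M_i-M_{i-1}\|\le c_i$, where $c_i$ is predictable. With probability at least $1-2e^{-u}$, we have $\|M_n\|\le\sqrt{2uv}$ for all $n$ such that $\sum_{i\le n}c_i^2\le v$.*

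**Proof.** (i) Since $1-e^{-y}\ge y/2$ on $[0,1]$, we have $\mathbb E[e^{-y_iZ_i}\mid\mathcal A_{i-1}]\le e^{-y_i/(2K)}$. Apply Ville's inequality at level $e^u$ to $\exp\sum_{i\le n}y_i(\frac1{2K}-Z_i)$.

(ii) Put $a=\|M_{i-1}\|$ and $X=a^2+2\langle M_{i-1},M_i-M_{i-1}\rangle+c_i^2$. Then $\|M_i\|^2\le X$. Moreover, $X$ lies in $[(a-c_i)^2,(a+c_i)^2]$, and its conditional mean is the midpoint of this interval. For $\lambda>0$, the power series of $t\mapsto\cosh(\lambda\sqrt t)$ shows that it is increasing and convex. Hence
$$\mathbb E[\cosh(\lambda\|M_i\|)\mid\mathcal A_{i-1}]\le\tfrac12\big[\cosh\lambda(a-c_i)+\cosh\lambda(a+c_i)\big]\le\cosh(\lambda a)\,e^{\lambda^2c_i^2/2}.$$
Apply Ville's inequality at level $e^u/2$ to $\cosh(\lambda\|M_n\|)\exp(-\frac{\lambda^2}2\sum_{i\le n}c_i^2)$. With probability at least $1-2e^{-u}$, it gives $\lambda\|M_n\|\le u+\frac{\lambda^2}2\sum_{i\le n}c_i^2$ for all $n$. Now take $\lambda=\sqrt{2u/v}$. ∎

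We turn to the theorem. It is trivial if $k\ge n$, so assume $k<n$. Put $u=\log(2/\delta)$, so that $k\ge2Ku$.

**Reducing to $K$ equally likely values.** Realize the minibatches as $\sigma_i=\pi_i(W_{U_i})$, where the $\pi_i$ are uniform permutations, the $U_i$ are uniform on $[K]$, and all are independent. Define
$$Y_i=\xi_{\sigma_i}(x_i),\qquad\rho_i=\max_{j\in[K]}\|\xi_{\pi_i(W_j)}(x_i)\|,\qquad B_n=nD_n .$$
Let $Z_i$ indicate that $U_i$ is the smallest index attaining this maximum.

From now on, condition on the permutations. The $Y_i$ are independent and satisfy $\|Y_i\|\le\rho_i$, and their means are $\xi(x_i)$ by (5). The $Z_i$ are independent Bernoulli$(1/K)$ variables, and $B_n^2\ge\sum_iZ_i\rho_i^2$. The $\rho_i$ are now deterministic, so we may relabel the points to make $\rho_1\ge\dots\ge\rho_n$. Set $\rho_{n+1}=0$ and $v=\sum_{i>k}\rho_i^2$.

**Bounding the unobserved scale by the diagonal.** Apply Lemma 11(i) with $y_i=1$. With probability at least $1-e^{-u}$,
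$$N_j:=\sum_{i\le j}Z_i\ge\frac{(j-k)_+}{2K}\qquad\text{for all }j\le n .$$
On this event, summation by parts gives
$$B_n^2\ge\sum_{j=1}^nN_j(\rho_j^2-\rho_{j+1}^2)\ge\frac1{2K}\sum_{j=1}^n(j-k)_+(\rho_j^2-\rho_{j+1}^2)=\frac v{2K}. \tag{8}$$

**Concentrating along one test function.** Let $\zeta=\sum_{i>k}\xi(x_i)$. For $\epsilon>0$, choose $g\in\mathcal G$ and a sign $s$ with $s\zeta(g)\ge\|\zeta\|-\epsilon$. This choice does not depend on the $U_i$. The variables $sY_i(g)$ are independent and lie in $[-\rho_i,\rho_i]$, so Hoeffding's inequality gives
$$\mathbb P\Big(\Big\|\sum_{i>k}Y_i\Big\|<\|\zeta\|-\epsilon-\sqrt{2uv}\Big)\le e^{-u}.$$
This also holds when $v=0$, since the event is then empty. Letting $\epsilon\downarrow0$, we find that with probability at least $1-e^{-u}$,
$$\|\zeta\|\le\Big\|\sum_{i>k}Y_i\Big\|+\sqrt{2uv}. \tag{9}$$

**Combining the bounds.** By Cauchy–Schwarz, $\|\sum_{i\le k}Y_i\|\le\sqrt kB_n$. When (8) and (9) both hold,
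$$nS_n^{(k)}\le\|\zeta\|\le n\hat S_n+\sqrt kB_n+\sqrt{4Ku}\,B_n\le n\hat S_n+(1+\sqrt2)\sqrt kB_n .$$
This has conditional probability at least $1-2e^{-u}=1-\delta$. Averaging over the permutations completes the proof. ∎

### C.1 Proof of Corollary 5

Let $I$ attain the minimum defining $S_n^{(k)}$, and let $Q'$ be the empirical measure of $(x_i)_{i\notin I}$. If $n\ge2k$, then $S(Q')\le2S_n^{(k)}$ and $d_{BL}(Q_n,Q')\le2k/n$. Therefore
$$d_{BL}(Q_n,P)\le2k/n+\omega(2S_n^{(k)}), \tag{10}$$
and (3) follows from Theorem 4.

Now suppose that $\omega(0+)=0$ and that $d_{BL}(Q_n,P)\ge\epsilon>0$ along a subsequence. Fix $\delta$, and choose $t>0$ with $\omega(5\sqrt k\,t)<\epsilon/2$. For all large $n$ in the subsequence, (3) is incompatible with $\hat S_n+D_n\le t$, so the latter event has probability at most $\delta$. Fatou's lemma gives $\mathbb P(\hat S_n+D_n\to0)\le\delta$, and $\delta$ was arbitrary. ∎

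## D Proof of Theorem 6: Anytime certificates for adaptive samplers

**Enlarging the filtration.** Let $\vartheta_1,\vartheta_2,\dots$ be independent uniform variables on $[0,1]$, independent of everything else. Use $\vartheta_i$ to draw $(\pi_i,U_i)$ uniformly from the pairs satisfying $\pi_i(W_{U_i})=\sigma_i$. Every minibatch arises from the same number of pairs. Hence $\pi_i$ and $U_i$ are uniform, independent of each other, and jointly independent of $\mathcal F_{i-1}$ and $\vartheta_1,\dots,\vartheta_{i-1}$.

Let $\mathcal A_i$ be generated by $\mathcal F_i$, by $\vartheta_1,\dots,\vartheta_i$, and by $\pi_{i+1}$. This is a filtration. The variables $x_i$ and $\pi_i$ are predictable for it, while $U_i$ is adapted and independent of $\mathcal A_{i-1}$.

Define $Y_i,\rho_i,Z_i,B_n$ as in App. C, without relabeling. Then $\rho_i$ is predictable and $\mathbb P(Z_i=1\mid\mathcal A_{i-1})=1/K$. By (5), $\mathbb E[Y_i\mid\mathcal A_{i-1}]=\xi(x_i)$ and $\|\xi(x_i)\|\le\rho_i$.

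**A bound at one scale.** Fix $B,u>0$, and put
$$b^2=B^2/u,\qquad k=4Ku,\qquad I_n=\{i\le n:\rho_i>b\}.$$
Apply Lemma 11(i) with $y_i=\min(\rho_i^2/b^2,1)$, noting that $\sum_{i\le n}y_iZ_i\le B_n^2/b^2$. Outside an event of probability at most $e^{-u}$, every $n$ with $B_n\le B$ satisfies $\sum_{i\le n}y_i\le k$. For such $n$,
$$|I_n|\le k,\qquad\sum_{i\in[n]\setminus I_n}\rho_i^2\le kb^2=4KB^2. \tag{11}$$

The process $M_n=\sum_{i\in[n]\setminus I_n}(Y_i-\xi(x_i))$ is a martingale with increments bounded by $c_i=2\rho_i\mathbb 1\{\rho_i\le b\}$. Apply Lemma 11(ii) with $v=16KB^2$. Outside a further event of probability at most $2e^{-u}$, (11) implies $\|M_n\|\le\sqrt{8k}\,B$.

Thus, with probability at least $1-3e^{-u}$, every $n$ with $B_n\le B$ satisfies
$$nS_n^{(k)}\le n\hat S_n+\Big\|\sum_{i\in I_n}Y_i\Big\|+\|M_n\|\le n\hat S_n+(1+\sqrt8)\sqrt k\,B. \tag{12}$$

**All scales.** Use (12) with $B^2=2^j$ and $u=\log(3(j+2)^2/\delta)$ for each integer $j\ge0$. The total failure probability is at most $\delta\sum_{j\ge0}(j+2)^{-2}<\delta$. For a given $n$, take $j=j_n$, so that $B_n\le B\le\sqrt2\max(B_n,1)$. Since $\sqrt2(1+\sqrt8)<6$, the stated bound follows.

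Finally, consider a subsequence on which $\hat S_n+D_n\sqrt{\log\log n}\to0$. Along it, $D_n\le1$ eventually, so $k_n=O(\log\log n)$. On the event just constructed, $S_n^{(k_n)}\to0$ along this subsequence, and (10) gives $d_{BL}(Q_n,P)\to0$. That event does not depend on the subsequence, and $\delta$ is arbitrary. ∎

## E Proof of Theorem 7: When Hilbertian SSDs vanish

**(a)** Let $\Delta_i=\frac1n(\xi_{\sigma_i}(x_i)-\xi(x_i))$ and $X_n=\sum_i\Delta_i$. The $\Delta_i$ are independent and centered, so $\mathbb E\hat S_n^2=S_n^2+V_n$. This proves sufficiency.

Conversely, suppose that $\hat S_n\to0$ in probability. Proposition 1 gives $S_n\to0$, so $\|X_n\|\le\hat S_n+S_n\to0$ in probability. Put $N=\binom Lm$. Each possible value of $\Delta_i$ has probability at least $1/N$, so $\|\Delta_i\|^2\le NV_n$ surely. Expanding the fourth power gives
$$\mathbb E\|X_n\|^4\le3V_n^2+\sum_i\mathbb E\|\Delta_i\|^4\le(3+N)V_n^2 .$$
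Since $\mathbb E\|X_n\|^2=V_n$, the Paley–Zygmund inequality yields $\mathbb P(\|X_n\|^2\ge V_n/2)\ge1/(12+4N)$. Hence $V_n\to0$.

**(b)** For an integer $b\ge1$, let
$$M_{n,b}=\sum_{i=1}^n\mathbb 1\{\rho(x_{ni})\le b\}\big(\xi_{\sigma_{ni}}(x_{ni})-\xi(x_{ni})\big).$$
For $n\ge2$, apply Lemma 11(ii) within row $n$, with $c_i=2b$, $v=4b^2n$, and $u=2\log n$. By Borel–Cantelli, almost surely $\|M_{n,b}\|/n\to0$ for every $b$. Moreover,
$$|\hat S_n-S_n|\le\|M_{n,b}\|/n+2Q_n(\rho\,\mathbb 1\{\rho>b\}).$$
Let $n\to\infty$ and then $b\to\infty$, both here and in (4). ∎

## F Proofs of Propositions 8 and 9: Lower bounds

Given a smooth function $\eta:\mathbb R\to\mathbb R$, decompose the standard Gaussian density by
$$(\log p_1)'(x)=\frac{-x-(L-1)\eta(x)}L,\qquad(\log p_l)'(x)=\frac{-x+\eta(x)}L\quad(l\ge2).$$
The minibatch scores are
$$s_\sigma(x)=\begin{cases}-x+\eta(x),&1\notin\sigma,\\-x-(L/m-1)\eta(x),&1\in\sigma.\end{cases} \tag{13}$$

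### F.1 Proof of Proposition 8

Let $\mathcal G$ consist of the constant functions with values in $[-1,1]$. We can then identify $\xi_\sigma(x)$ with $s_\sigma(x)$ and $\xi(x)$ with $-x$.

Fix $H>1$. Place $j$ points at $-H$ and the other $n-j$ points at $-j/(n-j)\in[-1,0)$. Choose $\eta$ to equal $-H-1$ at the first location and $0$ at the second.

The probability that none of the first $j$ minibatches contains the index 1 is
$$(1-1/K)^j>e^{-j/(K-1)}\ge\delta .$$
On this event, $j$ of the observed summands equal $-1$ and the others equal $j/(n-j)$. Thus $\hat S_n=0$ and $n^2D_n^2=j+j^2/(n-j)\le2j$. The assumed inequality must hold somewhere on this event, so
$$nS_n^{(k)}\le C_2\sqrt{2j}.$$

All the exact summands are positive. If $k<j$, then $nS_n^{(k)}\ge H$, which is a contradiction for large $H$. Hence $k\ge j$. Also, $k\le n/4\le(n-j)/2$, so at least half of the second group survives any trimming. This gives $nS_n^{(k)}\ge j/2$ and therefore $C_2\ge\sqrt{j/8}$. ∎

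### F.2 Proof of Proposition 9

Both kernels are smooth and translation invariant, so their Stein sets lie in a multiple of the classical set. It suffices to treat the classical set.

**The decomposition.** Choose $R_n\ge n+1$ with $R_{n+1}\ge R_n+1$ and $\psi(R_n-1)\ge Ln$. Put $y_n=R_n-1/R_n$ and $h_n=\lceil n/2\rceil-1$. Let $\eta=\sum_n\eta_n$, where $\eta_n$ is smooth, has compact support in $(R_n-1,R_n)$, and satisfies
$$0\le\eta_n\le\eta_n(y_n)=h_nR_n+y_n\le nR_n .$$
Then $\eta(R_n)=0$ for all $n$, and
$$\eta(x)\le(1+|x|)^2,\qquad L\eta(x)\le(1+|x|)\psi(|x|).$$
By (13), the required growth bound holds.

**The design.** Let $(\tau_i)$ be independent uniform minibatches, and set $\sigma_{ni}=\tau_i$ in every row. Put $x_{n1}=y_n$, put $x_{ni}=R_n$ for the $h_n$ odd indices $i\ge3$, and put $x_{n,2i}=z_i$ for a sequence $(z_i)$ chosen next. Half of the mass of $Q_n$ escapes to infinity, so $Q_n\not\Rightarrow P$.

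**The even indices.** Each map $x\mapsto\xi_\sigma(x)$ is norm continuous and grows at most quadratically. Suppose first that the $z_i$ are drawn independently from $P$, independently of the minibatches. Then the vectors $\xi_{\tau_{2i}}(z_i)$ are i.i.d. and integrable in a separable Banach space. Their mean is the map $g\mapsto P(\mathcal Tg)$, which is zero.

By the strong law of large numbers in separable Banach spaces, their averages tend to zero in norm almost surely. By Fubini's theorem, we can fix a deterministic sequence $(z_i)$ for which this holds almost surely over the minibatches.

**The odd indices.** On the event $\{1\notin\tau_1\}$, we have $s_{\tau_1}(y_n)=h_nR_n$ for every $n$. For $g\in\mathcal G$, the odd summands then add up to
$$g'(y_n)+h_n\big[R_n\,g(R_n-1/R_n)-R_n\,g(R_n)+g'(R_n)\big].$$
Since $\mathrm{Lip}(g')\le1$, the bracket is at most $1/(2R_n)$ in absolute value. The whole sum is therefore at most 2 in absolute value, uniformly in $g$ and $n$.

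Consequently, $\hat S_n\to0$ almost surely on $\{1\notin\tau_1\}$, an event of probability $1-m/L$. ∎
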